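# Exact Sample Size Exponents for Dynamic Causal Inference with a Known Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers increasingly study the causal effects of features that recur throughout a document. Nakamura and Imai (2026) define such effects by shifting the odds of treatment given the treatment history alone, and they develop root-$N$ inference for documents of bounded length. We determine how fast the length $T$ can grow in a favorable setting. The generative model, the confounders and the outcome model are known, bounded relative overlap holds given the prompt, and only the distribution of prompts is unknown. Fixed treatment sequences and the usual incremental intervention can then be evaluated at the root-$N$ rate for every $T$. In contrast, the history-based intervention requires $\exp\{\kappa T+o(T)\}$ documents for the worst generative model, where $\kappa>0$ is the fixed point of a rate–distortion curve. A plug-in estimator is consistent above this exponent. Below it, no estimator asymptotically improves on a constant guess in the worst case. We obtain the exact exponent for every Lipschitz shift that fixes zero and one, other than the identity, and it remains positive with only three prompts. For an odds shift at a single position, the exponent is the capacity of a binary symmetric channel.

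## 1 Introduction

Texts and videos unfold over many segments, and a feature of interest can appear in any of them. Because most sequences of such features are never observed, researchers often evaluate stochastic interventions that stay close to the observed treatment process.

The incremental intervention of Kennedy (2019) does so by multiplying the odds of treatment, given past treatments and confounders, by a factor $\delta$. With unstructured data, the confounders must be learned, and different learned representations would define different interventions. Nakamura and Imai (2026) therefore shift the odds given past treatments only. They assume *bounded relative overlap* with a constant $c$, a condition meant to accommodate many segments. Their asymptotic theory holds the maximum length fixed, and their implementation uses one cell for each treatment history.

Since this framework relies on an open-source generative model, one may hope to use that model to handle long documents. In this paper, we determine how much it can help. We give the analyst the generative model, the confounding features and the outcome model. Only the distribution of prompts must be learned, and relative overlap holds conditionally on the prompt. In this setting, fixed treatment sequences, Kennedy's intervention, and the estimand of Nakamura and Imai at $\delta=1$ can all be estimated with error at most $N^{-1/2}$, whatever the length $T$.

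We first consider a shift at every position. For every $\delta\ne1$, the minimax risk over the worst generative model jumps from its trivial value to zero at $N=\exp\{\kappa T+o(T)\}$. We give the exponent $\kappa$ exactly, together with its dependence on the number of prompts. A threshold of the same form holds for every Lipschitz shift that fixes zero and one, except the identity. Replacing the odds scale by another such scale therefore does not remove the problem.

We next consider an odds shift at a single position $s$, which is the estimand in the application of Nakamura and Imai. With unrestricted prompts, the threshold for uniform consistency is
$$\log N=\{\log 2-H(c/2)+o(1)\}\,s,$$
where $H$ is the binary entropy. Finally, if the prompt distribution is also known, approximating the effect of a shift at every position is NP-hard.

Our lower bounds carry over to every larger model, including models in which the confounders must be learned. In such models, uniform guarantees cannot extend beyond lengths of order $\log N$. Our upper bounds need the known generative and outcome models.

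Section 2 gives an example. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

**Related Literature.** Kim, Kennedy and Naimi (2021) compare the variances of weighting estimators of incremental and deterministic effects over long horizons. Kallus and Uehara (2020) show that the efficiency bound for tilted policies can be exponential in the horizon without a Markov assumption. Jajoo (2026) and Luo et al. (2026) prove exponential sample size bounds for evaluating known policies in unknown, partially observed environments. In these works, the difficulty is to learn how outcomes respond to treatment. Here that response is known, and the entire cost comes from learning the intervention itself. To our knowledge, no minimax lower bound was previously available for the estimand of Nakamura and Imai.

Zeng et al. (2024) bound the minimax risk of treatment effects with high-dimensional discrete covariates in terms of the number of cells. With a known generative model, the number of treatment histories does not determine the threshold.

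Our proofs draw on several existing ideas. The upper bound combines the truncation argument of Chatterjee and Diaconis (2018) with a moment bound familiar from branching random walks (Biggins, 1976). The lower bounds use the rate–distortion theorem (Shannon, 1959), a variant of Horstein's (1963) feedback code, and parity secret sharing as a form of moment matching (cf. Wu and Yang, 2016). Conditioning is known to be computationally hard in Bayesian networks (Dagum and Luby, 1993) and autoregressive models (Pachet and Roy, 2026). We show that a history-based shift can itself act as conditioning on a rare event.

## 2 Motivating Example: A Rare Prompt

Suppose that there are two prompts. Under the common prompt, each sentence independently contains the treatment feature with probability $0.5$. Under the rare prompt, which has frequency $\alpha$, the probability is $0.6$. Relative overlap holds with $c=0.8$. Let the outcome be the fraction of treated sentences, and take $\delta=2$.

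Kennedy's intervention doubles the odds within each prompt. The resulting mean outcome is $2/3+\alpha/12$, so a very rare prompt hardly matters.

The history-based intervention doubles the odds of the *predictive* probability of treatment. Every sentence is then treated with probability at least $2/3$. The predictive probability reads these extra treatments as evidence for the rare prompt, whose posterior log odds gain at least
$$\tfrac23\log1.2+\tfrac13\log0.8>0.047$$
per sentence on average. Even if $\alpha=10^{-6}$, optional stopping shows that the posterior reaches $1/2$ in fewer than 300 sentences on average.

Consequently, the estimand equals $2/3$ if $\alpha=0$, but it tends to $3/4$ as $T\to\infty$ for every $\alpha>0$. It can be determined by a prompt that never appears in the sample.

## 3 The Limits of Dynamic Causal Inference

### 3.1 Setup

Each document has $T$ segments. A prompt $Z$ is drawn from a distribution $G$ on a finite set $\mathcal Z$. Confounding features and binary treatment features $U_1,W_1,\ldots,U_T,W_T$ are then generated in order, followed by an outcome $Y\in[0,1]$. We count $Z$ as a component of $U_1$. The *generator* consists of $\mathcal Z$ and all conditional distributions in this process other than $G$. Overbars denote histories.

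**Assumption 1 (Known generator).** *The analyst knows the generator and observes $N$ independent copies of $(Z,\overline U_T,\overline W_T,Y)$.*

Let $P_z$ be the law of the treatments given $Z=z$, and let $P=\sum_zG(z)P_z$. Define
$$p_s=\mathbb P(W_s=1\mid \overline W_{s-1}),\qquad \pi_s(z)=\mathbb P(W_s=1\mid Z=z,\overline W_{s-1}).$$
For $x\in[0,1]$, write $x[1]=x$ and $x[0]=1-x$. Fix $c\in(0,1)$ and set $J(p)=[cp,\ cp+1-c]$. The next condition is Assumption 7 of Nakamura and Imai (2026) for documents of equal length.

**Assumption 2 (Bounded relative overlap).** *For every $s$, $\mathbb P(W_s=1\mid\overline W_{s-1},\overline U_s)\in J(p_s)$ almost surely.*

By averaging and induction, $P_z(\overline w_s)\ge c^sP(\overline w_s)$ and $\pi_s(z)\in J(p_s)$ for all prompts and treatment histories of positive probability.

The *posterior* of a prompt always means $G(z)P_z(\overline w_s)/P(\overline w_s)$. At position $s$, it is multiplied by $\pi_s(z)[W_s]/p_s[W_s]$, which is at least $c$.

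### 3.2 Causal estimands

Let $y(z,\overline w_T)\in[0,1]$ be the g-formula mean outcome given $Z=z$ when the treatments are set to $\overline w_T$. This function is known under Assumption 1.

**Definition 1 (History-based intervention).** *A shift is a Lipschitz function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines*
$$Q(\overline w_T)=\prod_{s=1}^Tg(p_s)[w_s],\qquad \Psi(g)=\sum_{\overline w_T}Q(\overline w_T)\sum_zG(z)\,y(z,\overline w_T).$$

If $K$ is the Lipschitz constant, then $g(p)[w]\le Kp[w]$. A shift therefore never assigns an impossible treatment. Nakamura and Imai use the odds shift
$$g_\delta(p)=\frac{\delta p}{\delta p+1-p}.$$
Their simulations concern $\Psi(g_\delta)$. Their application concerns the estimand $\Psi_s(\delta)$, which uses $g_\delta$ at position $s$ and the identity at all other positions.

The following benchmark shows that length causes no difficulty for several related estimands.

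**Proposition 1 (Root-$N$ benchmarks).** *Under Assumption 1, for all $T$ and $N\ge2$, each of the following has an estimator with mean absolute error at most $N^{-1/2}$: the mean outcome under a fixed treatment sequence, the mean outcome under Kennedy's intervention, and $\Psi(\mathrm{id})$.*

### 3.3 The sample size exponent

In Section 2, the rare prompt gained posterior weight by anticipating the *frequency* of treatment. With many prompts, some can also anticipate the particular *sequence* of treatments. The exponent measures how fast this can happen.

**Definition 2 (Gain curve).** *A design is a finitely supported law of $(V,p,\pi,W)$ in which $p\in(0,1)$ is a function of $V$, $\pi\in J(p)$, and $W\mid V\sim\mathrm{Bernoulli}\{g(p)\}$. Its gain and information are*
$$a=\mathbb E\log\frac{\pi[W]}{p[W]},\qquad b=I(\pi;W\mid V),$$
*where $I$ is mutual information. For $h\in[0,\infty]$, let $A(h)$ be the supremum of $a$ over designs with $b\le h$.*

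In particular,
$$A(0)=\sup_{p\in(0,1)}\ \max_{\pi\in J(p)}\ \sum_{w}g(p)[w]\log\frac{\pi[w]}{p[w]}.\tag{1}$$
Logarithms are natural. Let $C(c)=\log2-H(c/2)$, the capacity of a binary symmetric channel with crossover probability $c/2$.

**Proposition 2 (Properties of the exponent).** *Let $g$ be a shift other than the identity.*

*(a) The function $A$ is bounded, nondecreasing and concave, with $A(0)>0$. It has a unique fixed point $\kappa$, and $A(x)>x$ for $x<\kappa$.*

*(b) We have $\kappa\ge C(c)$.*

*(c) For $g=g_\delta$ and $\bar\delta=\max(\delta,1/\delta)$,*
$$\kappa\le\log\{1+\bar\delta(1-c)\},\qquad \lim_{c\to1}\frac{A(0)}{1-c}=\bar\delta-1 .$$

The proofs of Propositions 1 and 2 are in Appendices S1.1 and S1.2.

### 3.4 Intervening at every position

For $h\in[0,\infty]$, define the minimax risk
$$\mathcal R_T(N,h)=\sup_{\text{generators with }|\mathcal Z|\le3e^{hT}}\ \inf_{\widehat\Psi}\ \sup_G\ \mathbb E|\widehat\Psi-\Psi(g)|,$$
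where $G$ ranges over the distributions satisfying Assumption 2. Thus $h=0$ allows three prompts, and $h=\infty$ allows any finite number. The constant estimator $1/2$ has risk at most $1/2$.

The *plug-in estimator* replaces $G$ in Definition 1 by the empirical distribution of the prompts. In particular, it uses
$$\hat p_s(\overline w_{s-1})=\frac{\sum_iP_{Z_i}(\overline w_{s-1},1)}{\sum_iP_{Z_i}(\overline w_{s-1})},\tag{2}$$
with the value $1/2$ if the denominator vanishes.

**Theorem 1 (Exact exponent).** *Suppose Assumptions 1 and 2 hold. Fix a shift $g\ne\mathrm{id}$, $h\in[0,\infty]$ and $r>0$. Let $N=\lceil e^{rT}\rceil$ and*
$$\kappa_h=\min\{A(h),\kappa\}.$$

*(a) If $r>\kappa_h$, the mean absolute error of the plug-in estimator decays exponentially in $T$, uniformly over the generators and distributions in $\mathcal R_T(N,h)$.*

*(b) If $r<\kappa_h$, then $\mathcal R_T(N,h)\to1/2$ as $T\to\infty$. This holds even among generators with $Y=W_T$.*

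*(c) If $r<\kappa_h$, the minimax risk stays bounded away from zero among generators with $Y=T^{-1}\sum_sW_s$.*

The proof is in Appendix S1.3. The exponent is $A(0)$ with three prompts and $\kappa$ with unrestricted prompts. By part (c), even the average amount of treatment that the intervention delivers cannot be estimated uniformly below the threshold.

With unrestricted prompts, the exponent is discontinuous at $\delta=1$. It is zero there by Proposition 1, and at least $C(c)$ for every other $\delta$.

The theorem also shows how much the generator helps. A saturated model has $2^{T-1}$ cells at the last position. When treatments are fair coin flips, all these cells are equally likely, and most are empty unless $N$ is of order $2^T$. For $\delta=2$ and $c=0.8$, the plug-in estimator needs at most $(1.4+o(1))^T$ documents.

### 3.5 Intervening at one position

A single shift cannot accumulate as it did in Section 2. Nevertheless, the cost is exponential in the position.

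**Theorem 2 (Position effects).** *Suppose Assumptions 1 and 2 hold. Fix $\delta\ne1$, $h\in[0,\infty]$ and $r>0$. Let $s\to\infty$ with any lengths $T\ge s$, and let $N=\lceil e^{rs}\rceil$. Consider the minimax risk for $\Psi_s(\delta)$ over generators with at most $3e^{hs}$ prompts.*

*(a) If $r>\min\{h,C(c)\}$, the risk decays exponentially in $s$.*

*(b) If $r<\min\{h,C(c)\}$, the risk stays bounded away from zero, even when $Y=W_s$.*

The proof is in Appendix S1.4. With unrestricted prompts, position effects are therefore uniformly estimable up to position $\{1+o(1)\}\log N/C(c)$ and no further. This threshold does not depend on $\delta\neq 1$.

### 3.6 Computation

Learning $G$ is not the only obstacle.

**Proposition 3 (Hardness with known prompts).** *Fix $c\in(0,1)$, a shift $g\ne\mathrm{id}$ and $\epsilon<1/2$. Consider generators that satisfy Assumption 2, have $Z$ uniform on $\{0,1\}^n$ and $Y=W_T$, and have propensities computed by a given Boolean circuit. Approximating $\Psi(g)$ within $\epsilon$ is NP-hard, even when $T=O(n)$.*

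The proof is in Appendix S1.5.

## 4 Conclusion

Dropping the confounders from an incremental intervention makes its definition independent of the learned representation. It also makes the intervention depend on a posterior distribution evaluated at atypical treatment histories. When only the prompt distribution is unknown, we have found the exact exponential cost of this choice and an estimator that attains the exponent.

The results are worst-case statements, and the generators in our lower bounds are constructed for the purpose. Particular language models may be easier, for example if their treatment process forgets the distant past. Our upper bounds do not cover unknown outcome models or the reproduction of existing texts, where the prompt determines the treatments. For models that include these cases as well as ours, the lower bounds remain necessary conditions, but we do not claim that they are sharp.

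# Appendix

## S1 Theoretical Proofs

We write $\mathrm{KL}(x\|x')$ for the Kullback–Leibler divergence between Bernoulli laws. In every generator that we construct, $U_1=Z$ and there are no other confounding features. Assumption 2 then reduces to $\pi_s(z)\in J(p_s)$. The supporting lemmas are in Appendix S1.6.

### S1.1 Proof of Proposition 1

Given $Z$, the first two interventions involve only known conditional distributions. Each estimand is therefore the mean under $G$ of a known function with values in $[0,1]$, and a sample average suffices.

For the third estimand, let $Z,Z'$ be independent draws from $G$. Then
$$\Psi(\mathrm{id})=\mathbb E\sum_{\overline w_T}P_Z(\overline w_T)\,y(Z',\overline w_T).$$
The kernel lies in $[0,1]$, so the corresponding U-statistic is unbiased with variance at most $1/(2N)$. ∎

### S1.2 Proof of Proposition 2

(a) Monotonicity is immediate. Mixing two designs and recording the choice in $V$ averages the pairs $(a,b)$, so $A$ is concave. It is bounded because $a\le\mathbb E\log(1/p[W])\le K\log2$.

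The sum in (1) vanishes at $\pi=p$, which is an interior point of $J(p)$. Its derivative there is $\{g(p)-p\}/\{p(1-p)\}$, so $A(0)>0$. Hence $A(x)-x$ is concave, positive near zero, and eventually negative. The remaining claims follow.

(b) Take $p=1/2$. Let $X$ equal $W$ flipped with probability $c/2$, and set $\pi=c/2+(1-c)X$. Then $a=C(c)$ and $b=I(X;W)\le C(c)$. Thus $A\{C(c)\}\ge C(c)$, which gives $\kappa\ge C(c)$.

(c) By exchanging the treatment labels, assume $\delta>1$. We have
$$\sum_w\frac{g(p)[w]}{p[w]}=\frac{\delta+1}{\delta p+1-p}\le\delta+1,\qquad \pi[w]\le cp[w]+1-c.$$
Jensen's inequality gives $a\le\log\{c+(1-c)(\delta+1)\}$ for every design, which is the bound on $\kappa$. It also bounds the sum in (1) by
$$\log\Big\{1+\frac{(\delta-1)(\pi-p)}{\delta p+1-p}\Big\}\le(\delta-1)(1-c).$$
Conversely, fix $p$ and take $\pi=p+(1-c)(1-p)$. As $c\to1$, the sum in (1) is $(1-c)\{g(p)-p\}/p+o(1-c)$. Finally, $\{g(p)-p\}/p\to\delta-1$ as $p\to0$. ∎

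### S1.3 Proof of Theorem 1

#### Upper bound

Let $\widehat Q$ be the plug-in intervention. Coupling $\widehat Q$ and $Q$ until their first disagreement gives
$$\mathrm{TV}(\widehat Q,Q)\le K\sum_s\mathbb E_Q|\hat p_s-p_s|,$$
where $\mathbb E_Q$ averages over a history drawn from $Q$ independently of the data.

Replacing $\widehat Q$ by $Q$ changes the estimator by at most this distance. The result is an unbiased average of $N$ independent variables in $[0,1]$. Hence
$$\mathbb E|\widehat\Psi-\Psi(g)|\le N^{-1/2}+K\sum_{s\le T}\mathbb E\,\mathbb E_Q|\hat p_s-p_s|.$$
By Lemmas 1 and 2, the right side decays exponentially when $r>\kappa_h$.

#### Lower bound

Let $r<\kappa_h$. We build a generator in three stages. The first raises the posterior of a group of very rare prompts. The second uses the intervention to read one bit from each prompt in the group. The third outputs the parity of these bits.

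**Constants.** Take the code $(n,p^{(i)},\mathcal C,\phi)$ and its rates $a',b'$ from Lemma 5. Take $u,v_0,v_1,d$ from Lemma 4. If $|\mathcal C|=1$, set $k=1$. Otherwise choose $k$ with $a'-b'/k>r$. Then choose $\vartheta\in(0,1)$ such that
$$(1-\vartheta)(a'-b'/k)>r.\tag{S1}$$
Fix an integer $D\ge\max[2,\ 16\{1+\log(1/c)\}/d]$, and let $\gamma=\vartheta/(20D^k)$. Define
$$B=\lfloor(1-\vartheta)T/n\rfloor,\qquad \ell=\lceil\gamma T\rceil,\qquad L_j=D^j\ell .$$
The three stages have lengths $T_1=nB$, $T_2=2\sum_{j\le k}L_j$ and $T_3=T-T_1-T_2$. For large $T$, we have $T_2\le\vartheta T/4$ and $T_3\ge3\vartheta T/4$.

**Prompts.** A *message* is a sequence $m=(x^1,\ldots,x^B)\in\mathcal C^B$. There are $M=e^{b'T_1}$ messages. The prompts are $0$ and the triples $(m,j,e)$ with $j\le k$ and $e\in\{0,1\}$. Their number is $1+2kM\le3e^{hT}$ for large $T$.

For a binary array $\sigma=(\sigma_{mj})$, let $G_\sigma$ put mass $1-\alpha$ on prompt $0$ and mass $\alpha/(kM)$ on each $(m,j,\sigma_{mj})$, where
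$$\alpha=\exp\{-(a'-b'+2\gamma)T_1\}.$$

**Stage 1.** Divide this stage into $B$ blocks of length $n$, with treatment vectors $W^1,\ldots,W^B$. Call $m$ *active* in block $l$ if $x^{l'}=\phi(W^{l'})$ for all $l'<l$. Let $\rho(m)$ be the current posterior of the prompts with message $m$. Set $\rho=\sum_m\rho(m)$ and $p_*=\min_{i,w}p^{(i)}[w]$.

At position $i$ of block $l$, write $p=p^{(i)}$. If $\rho>p_*/2$, all prompts use propensity $p$. Otherwise, the propensities are as follows.

- A prompt with an active message uses $\pi_m=x_i^l$.
- A prompt with an inactive message uses $\pi_m=p$.
- Prompt $0$ uses $p-\sum_m\rho(m)(\pi_m-p)/(1-\rho)$.

These rules ignore $j$ and $e$. By induction, $\rho(m)$ is the same function of the treatment history for every $\sigma$. The rules therefore define a single generator.

By construction, $p_s=p$ at every history. The propensity of prompt $0$ differs from $p$ by at most $(1-c)\rho/(1-\rho)\le(1-c)p_*$, so it lies in $J(p)$. Hence Assumption 2 holds. Under $Q$, the treatments in this stage are independent with means $g(p^{(i)})$.

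Let $S_l=\sum_{l'\le l}\log R(W^{l'})$, with $R$ as in Lemma 5. The summands are independent and bounded, with mean $na'$. By Hoeffding's inequality, with $Q$-probability tending to one,
$$\max_{l\le B}|S_l-lna'|\le\gamma T_1.\tag{S2}$$

Suppose (S2) holds. As long as $\rho$ has not exceeded $p_*/2$, the messages that agree with $\phi$ on the first $l$ blocks have total posterior, after block $l$,
$$\alpha e^{-lnb'}e^{S_l}\le e^{-\gamma T_1}.$$
Here we used $a'>b'$. A posterior grows by a factor of at most $p_*^{-n}$ within a block, and it is constant once the message is inactive. Therefore $\rho\le(B+1)p_*^{-n}e^{-\gamma T_1}$, up to and including any first time that $\rho$ exceeds $p_*/2$. For large $T$, there is no such time.

It follows that the message $m^*=(\phi(W^1),\ldots,\phi(W^B))$ ends the stage with
$$\rho(m^*)=\alpha M^{-1}e^{S_B}\ge e^{-3\gamma T}.\tag{S3}$$

**Stage 2.** There are $k$ rounds, and round $j$ has length $2L_j$. In round $j$, prompt $(m^*,j,e)$ uses propensity $v_e$, and all other prompts use $u$. Assumption 2 holds by Lemma 4(a).

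Each segment multiplies a posterior by at least $c$, and $\sum_{i<j}L_i\le2D^{j-1}\ell$. On the event (S2) and for large $T$, (S3) shows that prompt $(m^*,j,\sigma_{m^*j})$ starts round $j$ with posterior at least
$$k^{-1}e^{-3\gamma T}c^{2\sum_{i<j}L_i}\ \ge\ \exp\big[-4\{1+\log(1/c)\}D^{j-1}\ell\big]\ \ge\ e^{-dL_j/4}.$$

Let $\hat\sigma_j$ be the bit $e$ for which $g(v_e)$ is closer to the treated fraction in the second half of round $j$, with ties broken toward zero. By Lemma 4(b), $\hat\sigma_j=\sigma_{m^*j}$ for all $j$ with $Q$-probability tending to one, uniformly in $\sigma$.

**Stage 3.** Every prompt sets all remaining treatments equal to $\sum_j\hat\sigma_j \bmod 2$. This is a function of the treatment history, so $\pi_s(z)=p_s\in\{0,1\}$. Assumption 2 holds, and $g$ leaves these probabilities unchanged.

**Conclusion.** By (S1),
$$M(N\alpha/M)^k\le N^ke^{-(ka'-b')T_1}\to0.$$
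Suppose that every row of $\sigma$ has parity $\beta$. If $Y=W_T$, then $\Psi(g)\to\beta$ uniformly over such $\sigma$. Lemma 6 gives part (b).

Now let $Y=T^{-1}\sum_sW_s$. Stage 1 contributes the same amount to $\Psi(g)$ for every $\sigma$. Stage 2 contributes an amount within $T_2/(2T)$ of $T_2/(2T)$, and Stage 3 contributes $\beta T_3/T+o(1)$. By Lemma 6, the risk is at least
$$\frac{T_3-T_2}{2T}-o(1)\ge\frac\vartheta4-o(1).$$
This gives part (c). ∎

*Remark.* The prompt can also affect the outcome, so that it must be adjusted for. Let $Y$ be Bernoulli with mean $(1-\epsilon)W_T+\epsilon f(Z)$, where $f:\mathcal Z\to[0,1]$ is injective. This changes $\Psi(g)$ by at most $\epsilon$, so the limiting risk is at least $1/2-\epsilon$.

### S1.4 Proof of Theorem 2

Write $g=g_\delta$.

#### Upper bound

Let $\omega=g(p_s)[w_s]/p_s[w_s]\in[0,K]$, with $0/0=0$. The intervention has law $\omega P$.

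Split the sample into three parts of size $\lfloor N/3\rfloor$. Compute $\hat p_s$ in (2), and the corresponding $\hat\omega$, from the first part. Then average
$$\sum_{\overline w_T}P_{Z_i}(\overline w_T)\,\hat\omega(\overline w_s)\,y(Z_j,\overline w_T)\in[0,K]$$
over $i$ in the second part and $j$ in the third. Given the first part, this estimator has variance $O(K^2/N)$ and bias at most $\mathbb E_P|\hat\omega-\omega|$.

For each value $w$ of $w_s$,
$$p_s[w]\,|\hat\omega-\omega|\le\hat\omega\,|p_s-\hat p_s|+|g(\hat p_s)-g(p_s)|\le2K|\hat p_s-p_s|.$$
Thus the bias is at most $4K\,\mathbb E_P|\hat p_s-p_s|$.

Apply Lemma 1 with the identity shift, horizon $s$, and a slightly smaller $r$. By Lemma 3, its condition (i) holds if $r>C(c)$, and its condition (ii) holds with $t=1$ if $r>h$.

#### Lower bound

Choose $r<r'<r''<\min\{h,C(c)\}$, and choose $k$ with $kr<(k-1)r'$. Use the prompts of Lemma 6 with $M=\lceil e^{r's}\rceil$ and $\alpha=1$. For large $s$, there are at most $3e^{hs}$ prompts, and $M(N/M)^k\to0$.

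At $p=1/2$, both endpoints $\pi$ of $J(p)$ satisfy $\mathrm{KL}(\pi\|p)=C(c)$. Fix $\eta\in(0,1/4)$ so that both divergences are at least $r''$ for all $p\in[1/2,1/2+\eta]$.

**Before position $s$.** If some message has posterior at least $\eta$, we say that the process has *stopped*, and all prompts use propensity $1/2$. The posterior then remains constant.

Otherwise, add messages to a set in a fixed order until its posterior $p$ first reaches $1/2$. Then $p\in[1/2,1/2+\eta]$. Messages in the set use propensity $cp+1-c$, and the others use $cp$. The predictive probability is $cp+(1-c)p=p$, so Assumption 2 holds. These rules do not depend on $\sigma$.

Consider the observational joint law of the prompt and the treatments. Until stopping, the log posterior of the true message has increments in $[\log c,\log4]$. Their conditional mean, given that message and the history, is at least $r''$. Their sum cannot exceed $\log M=r's+o(1)$. By Azuma's inequality, the process has stopped after $s-1$ segments with probability tending to one.

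**At position $s$.** If the process has stopped, let $m^*$ be the first message of maximal posterior, and let $\rho^*\ge\eta$ be that posterior. Prompt $(m^*,j,e)$ uses propensity
$$\frac12+\frac{1-c}{2}\cdot\frac{\eta}{\rho^*}\,e .$$
In all other cases, and at all later positions, the propensity is $1/2$.

All propensities at position $s$ lie in $[1/2,1-c/2]$, which implies Assumption 2. After stopping, $p_s=1/2+\tau\sum_j\sigma_{m^*j}$, where $\tau=(1-c)\eta/(2k)$.

**Separation.** Let $q_m$ be the probability of stopping with $m^*=m$. It does not depend on $\sigma$, and $\sum_mq_m\to1$. The true message equals $m$ with probability $1/M$, so $\eta q_m\le1/M$. With $Y=W_s$,
$$\Psi_s(\delta)=\sum_mq_m\,g\Big(\frac12+\tau\sum_j\sigma_{mj}\Big)+\Big(1-\sum_mq_m\Big)g\Big(\frac12\Big).$$

Under the prior $\Pi_\beta$ of Lemma 6, this quantity has variance at most $\sum_mq_m^2\le1/(\eta M)$. Its mean tends to
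$$\psi_\beta=2^{1-k}\sum_{i\equiv\beta\ (\mathrm{mod}\ 2)}\binom ki g\Big(\frac12+i\tau\Big).$$
By the mean value theorem for finite differences, $|\psi_1-\psi_0|=2^{1-k}\tau^k|g^{(k)}(x)|$ for some $x\in(0,1)$. This is a positive constant, because
$$g^{(k)}(x)=\frac{k!\,\delta(1-\delta)^{k-1}}{(\delta x+1-x)^{k+1}}\ne0 .$$
Lemma 6 completes the proof. ∎

### S1.5 Proof of Proposition 3

Take the constants of Lemma 4, and choose $v\in\{v_0,v_1\}$ with $g(v)\ne g(u)$. Given a Boolean formula in $n$ variables, set $L=n\lceil4\log2/d\rceil$ and $T=2L+1$.

For the first $2L$ segments, satisfying assignments use propensity $v$ and all other prompts use $u$. Fix a rational threshold strictly between $g(u)$ and $g(v)$. Set $W_T=1$ exactly when the treated fraction in segments $L+1,\ldots,2L$ lies on the same side of the threshold as $g(v)$. The circuit can be built in polynomial time, and Assumption 2 holds.

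If the formula is unsatisfiable, the first $2L$ treatments are independent $\mathrm{Bernoulli}\{g(u)\}$ variables under $Q$, so $\Psi(g)\to0$ as $n\to\infty$. Otherwise, the satisfying assignments have mass at least $2^{-n}\ge e^{-dL/4}$, and Lemma 4(b) gives $\Psi(g)\to1$. Both limits are uniform over formulas. ∎

### S1.6 Lemmas for Theorems 1 and 2

For a shift $g$ and $t>0$, define
$$F(t)=\sup_{p,\nu}\ \sum_wg(p)[w]\log\int\Big(\frac{\pi[w]}{p[w]}\Big)^td\nu(\pi),\tag{S4}$$
where $p\in(0,1)$ and $\nu$ is a finitely supported law on $J(p)$. A point mass at $p$ shows that $F(t)\ge0$.

We use the following consequence of Taylor's theorem. If $\mathbb Ee^{|X|}\le C_1$, then
$$\log\mathbb Ee^{\lambda X}\le\lambda\,\mathbb EX+4C_1\lambda^2\qquad(0\le\lambda\le1/2).\tag{S5}$$

**Lemma 1 (Estimating the predictive probabilities).** *Suppose Assumptions 1 and 2 hold and $N\ge e^{rT}$. Suppose also that either*

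*(i) $r>F(t)/(t-1)$ for some $t>1$, or*

*(ii) $|\mathcal Z|\le3e^{hT}$ and $r>\{h+F(t)\}/t$ for some $t>0$.*

*Then $\max_{s\le T}\mathbb E\,\mathbb E_Q|\hat p_s-p_s|$ decays exponentially in $T$, uniformly over generators and $G$.*

*Proof.* Draw $\overline W_T$ from $Q$, and let $\Lambda_s(z)=P_z(\overline W_s)/P(\overline W_s)$. For a law $G_0$ on the support of $G$, set
$$\Phi_s=\log\sum_zG_0(z)\Lambda_s(z)^t .$$
Then $\Phi_0=0$ and
$$\Phi_s-\Phi_{s-1}=\log\int\Big(\frac{\pi[W_s]}{p_s[W_s]}\Big)^td\nu_s(\pi)$$
for a law $\nu_s$ on $J(p_s)$ that is determined by $\overline W_{s-1}$. The increment is zero if $p_s\in\{0,1\}$. In all cases, its conditional mean is at most $F(t)$.

Since $c\le\pi[w]/p[w]\le1/p[w]$ and $g(p)[w]\le Kp[w]$,
$$\mathbb E_Q\big(e^{|\Phi_s-\Phi_{s-1}|/t}\mid\overline W_{s-1}\big)\le1/c+2K.$$
By (S5) and Chernoff's bound, for each $\gamma>0$ the event $\Phi_s>\{F(t)+\gamma\}T$ has exponentially small probability, uniformly in $s\le T$.

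Choose $r'<r$ that still satisfies (i) or (ii), and define
$$\zeta_s=\sum_zG(z)\Lambda_s(z)\mathbf 1\{\Lambda_s(z)>e^{r'T}\}\le1 .$$
In case (i), take $G_0=G$, so that $\zeta_s\le\exp\{\Phi_s-(t-1)r'T\}$. In case (ii), take $G_0$ uniform, so that $\max_z\Lambda_s(z)^t\le3e^{hT+\Phi_s}$. Then $\zeta_s=0$ outside the exceptional event, for small $\gamma$ and large $T$. In either case, a small $\gamma$ makes $\mathbb E_Q\zeta_s$ exponentially small.

Now fix a history $\overline w_{s-1}$. For $f:\mathcal Z\to[0,1]$, let
$$\Delta(f)=\frac1N\sum_i\Lambda_{s-1}(Z_i)f(Z_i)-\sum_zG(z)\Lambda_{s-1}(z)f(z).$$
Because $\Lambda_{s-1}$ has mean one under $G$, truncating it at $e^{r'T}$ gives
$$\mathbb E|\Delta(f)|\le(e^{r'T}/N)^{1/2}+2\zeta_{s-1}.$$
By (2), $\hat p_s\{1+\Delta(1)\}=p_s+\Delta(\pi_s)$. Hence $|\hat p_s-p_s|\le|\Delta(\pi_s)|+|\Delta(1)|$. Averaging over the history proves the claim. ∎

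**Lemma 2 (Duality).** *If $g\ne\mathrm{id}$ and $r>\kappa_h$, then the inequality for $r$ in condition (i) or (ii) of Lemma 1 holds.*

*Proof.* Given $p$ and $\nu$, form a design with constant $V$ in which $\pi$ given $W=w$ has law $\nu_w\propto(\pi[w]/p[w])^t\nu$. The sum in (S4) equals
$$ta-\sum_wg(p)[w]\,D_{\mathrm{KL}}(\nu_w\|\nu)\le ta-b .$$
Thus $F(t)\le\sup(ta-b)$, where the supremum is over designs.

For $x\in(0,\infty)$, let $\theta\ge0$ be a supergradient of $A$ at $x$. Every design satisfies $a\le A(x)+\theta(b-x)$. Therefore:

- if $\theta>0$, then $F(t)\le tA(x)-x$ at $t=1/\theta$;
- if $\theta=0$, then $F(t)\le tA(x)$ for every $t$.

If $r>\kappa$, take $x=\kappa$. Then $\theta\le\{\kappa-A(0)\}/\kappa<1$, so (i) holds with $t=1/\theta$ or with large $t$. If $r>A(h)$ and $0<h<\infty$, taking $x=h$ gives (ii) in the same way.

It remains to treat $h=0$ and $r>A(0)$. Let $X=\log(\pi[W]/p[W])$, where $\pi\sim\nu$ is independent of $W\sim\mathrm{Bernoulli}\{g(p)\}$. Then $\mathbb EX\le A(0)$ and $\mathbb Ee^{|X|}\le1/c+2K$. Jensen's inequality and (S5) give $F(t)\le tA(0)+O(t^2)$. Hence (ii) holds for small $t$. ∎

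**Lemma 3 (The identity shift).** *If $g=\mathrm{id}$, then $F(1)=0$ and $\limsup_{\lambda\downarrow0}F(1+\lambda)/\lambda\le C(c)$.*

*Proof.* Let $\mu=\int\pi\,d\nu$ and $\nu_w=\pi[w]\nu/\mu[w]$. At $t=1+\lambda$, the sum in (S4) equals
$$-\mathrm{KL}(p\|\mu)+\sum_wp[w]\log\int\Big(\frac{\pi[w]}{p[w]}\Big)^\lambda d\nu_w .\tag{S6}$$
Setting $\lambda=0$ gives $F(1)=0$.

The second term of (S6) is at most $\lambda H(p)$. Hence (S6) is at most $\lambda C(c)$ unless $H(p)>C(c)$ and $\mathrm{KL}(p\|\mu)\le\lambda\log2$.

In that remaining case, $p$ lies in a fixed compact subset of $(0,1)$, so the log ratios are uniformly bounded. Also $|\mu-p|=O(\lambda^{1/2})$ by Pinsker's inequality. Expanding in $\lambda$ and replacing the weights $p[w]$ by $\mu[w]$ bounds (S6) by
$$\lambda\int\mathrm{KL}(\pi\|p)\,d\nu+O(\lambda^{3/2}).$$
By convexity, the integral is largest when $\nu$ is the law with mean $\mu$ on the endpoints of $J(p)$. That law gives the upper endpoint mass $p+O(\lambda^{1/2})$. It therefore suffices to show that
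$$p\,\mathrm{KL}(cp+1-c\,\|\,p)+(1-p)\,\mathrm{KL}(cp\,\|\,p)\le C(c).\tag{S7}$$

Let $X,W$ be independent $\mathrm{Bernoulli}(p)$ variables, and set
$$\xi=\frac{(X-p)(W-p)}{p(1-p)},\qquad \varphi(x)=\{1+(1-c)x\}\log\{1+(1-c)x\}.$$
The left side of (S7) is $\mathbb E\varphi(\xi)$. Moreover, $\xi\ge-1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.

Let $\chi$ be the quadratic that agrees with $\varphi$ at $-1$ and is tangent to it at $1$. For $x\ge-1$, the interpolation remainder is
$$\varphi(x)-\chi(x)=\varphi'''(x')(x+1)(x-1)^2/6$$
for some $x'\ge-1$. This is nonpositive because $\varphi'''<0$. Thus
$$\mathbb E\varphi(\xi)\le\mathbb E\chi(\xi)=\frac{\varphi(-1)+\varphi(1)}2=C(c).\qquad∎$$

**Lemma 4 (Takeover by rare prompts).** *If $g\ne\mathrm{id}$, there are rational numbers $u,v_0,v_1\in(0,1)$ with $g(v_0)\ne g(v_1)$, and a constant $d>0$, with the following properties.*

*(a) If all prompts have propensities in $\{u,v_0,v_1\}$ at a history, then $\pi_s(z)\in J(p_s)$ there.*

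*(b) Suppose that a set of prompts has posterior at least $e^{-dL/4}$ at some history. Suppose that for the next $2L$ segments these prompts use $v\in\{v_0,v_1\}$ and all others use $u$. Under $Q$, given that history, the treated fraction in the last $L$ of these segments converges in probability to $g(v)$ as $L\to\infty$. The convergence is uniform over all such configurations.*

*Proof.* By exchanging the treatment labels, assume that $g(p)>p$ somewhere. The two endpoints of a connected component of $\{p:g(p)>p\}$ are distinct fixed points of $g$. Hence $g$ fails to be locally constant at some point of that component.

Choose an interval $[u,u']\subset(0,1)$ with this point in its interior and with $u$ rational, so short that
$$\min_{[u,u']}g\ge u',\qquad u\ge cu',\qquad 1-u'\ge c(1-u).$$
By continuity, there are rational $v_0,v_1\in(u,u')$ with $g(v_0)\ne g(v_1)$. Part (a) follows because $p_s\in[u,u']$.

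For (b), let $d=\min_e\mathrm{KL}(v_e\|u)$. The claim is immediate if the set has posterior one. Otherwise, its posterior log odds start at or above $-dL/4$ and have bounded increments $\log(v[W_s]/u[W_s])$. Since $g(p_s)\ge v>u$, these increments have conditional mean at least $d$.

By Azuma's inequality and a union bound, the log odds are at least $dL/4$ at all times from $L$ to $2L$, with probability tending to one. On this event, $|g(p_s)-g(v)|\le Ke^{-dL/4}$ throughout the last $L$ segments. A second application of Azuma's inequality, to $\sum_s\{W_s-g(p_s)\}$, completes the proof. ∎

**Lemma 5 (A block code).** *Let $g\ne\mathrm{id}$ and $0<r<\kappa_h$. There exist an integer $n$, probabilities $p^{(1)},\ldots,p^{(n)}\in(0,1)$, a finite set $\mathcal C\subset\prod_iJ(p^{(i)})$, and a map $\phi:\{0,1\}^n\to\mathcal C$ with the following property. Let $W_i\sim\mathrm{Bernoulli}\{g(p^{(i)})\}$ be independent, and define*
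$$R(w)=\prod_{i=1}^n\frac{\phi_i(w)[w_i]}{p^{(i)}[w_i]},\qquad a'=\frac{\mathbb E\log R(W)}n,\qquad b'=\frac{\log|\mathcal C|}n .$$
*Then $a'>\max(r,b')$, and either $b'<h$ or $|\mathcal C|=1$.*

*Proof.* If $h=0$, take $n=1$ and a single codeword that nearly attains (1).

If $h>0$, note that $A\{\min(h,\kappa)\}=\kappa_h$. By continuity, there is $x\in(0,\min(h,\kappa))$ with $A(x)>r$, and also $A(x)>x$. Take a design with $b\le x$ and $a>\max(r,x)$.

We use the direct part of the rate–distortion theorem (Shannon, 1959; Cover and Thomas, 2006, Theorem 10.2.1) in the following form. Let $(W,\pi)$ take finitely many values, let $f$ be a real function, and let $\epsilon>0$. For all large $n$, there is a map $\phi$ from $n$-tuples of values of $W$ to $n$-tuples of values of $\pi$, with at most $e^{n\{I(W;\pi)+\epsilon\}}$ images, such that
$$\mathbb E\sum_if\{W_i,\phi_i(W_1,\ldots,W_n)\}\ge n\{\mathbb Ef(W,\pi)-\epsilon\}$$
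for independent copies $W_i$ of $W$.

Apply this result given each value of $V$, with $f(w,\pi)=\log(\pi[w]/p[w])$. Concatenate the resulting codes, with lengths asymptotically proportional to the probabilities of the values of $V$. For long enough blocks, $a'\ge a-2\epsilon$ and $b'\le b+2\epsilon$. A small $\epsilon$ gives the claim. ∎

**Lemma 6 (Hidden parity).** *Consider a generator with prompts $0$ and $(m,j,e)$, where $m\le M$, $j\le k$ and $e\in\{0,1\}$. Let $G_\sigma$ put mass $1-\alpha$ on $0$ and mass $\alpha/(kM)$ on each $(m,j,\sigma_{mj})$. Under the prior $\Pi_\beta$, let the rows of $\sigma$ be independent and uniform on the binary vectors of parity $\beta$.*

*Suppose that an estimand $\Psi$ satisfies $\mathbb E_{\Pi_\beta}|\Psi(G_\sigma)-\psi_\beta|\le\epsilon$ for $\beta=0,1$. Then every estimator satisfies*
$$\max_\sigma\mathbb E_\sigma|\widehat\Psi-\Psi(G_\sigma)|\ge\frac{|\psi_1-\psi_0|}{2}\Big\{1-M\Big(\frac{N\alpha}M\Big)^k\Big\}-\epsilon .$$

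*Proof.* The law of the sampled indices $(m,j)$ does not depend on $\sigma$. By a union bound, all $k$ indices of some message appear in the sample with probability at most $M(N\alpha/M)^k$.

Outside this event, the bits attached to the distinct sampled indices are independent fair coins under both priors. The rest of the data is generated from the prompts by the same generator. The two marginal laws of the data are therefore within $M(N\alpha/M)^k$ in total variation.

Since $|\widehat\Psi-\psi_0|+|\widehat\Psi-\psi_1|\ge|\psi_1-\psi_0|$, integrating against the minimum of these two laws and applying the triangle inequality gives the bound. ∎
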